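\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sfl}{\mathsf{l}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}

\title{The Exact Phase Transition of the Birkhoff Relaxation\\ and Its Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
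\maketitle

\begin{abstract}
We study the Birkhoff relaxation for aligning a Wigner matrix with a permuted copy observed at noise level $\sigma$. For Gaussian entries, its solution $X^\star$ is known to leave the planted permutation $\Pi^\star$ at $\sigma=n^{-1/2}$, up to subpolynomial factors. We determine the error exactly to first order: for all $0<\sigma\le1$, $\|X^\star-\Pi^\star\|_F^2=(1+o(1))\,n\,d(\sigma\sqrt n)^2$. The profile $d$ increases continuously from $0$ to $1$, is given by an explicit convex program, and is the same for all subgaussian entry distributions. Hence the error is $o(n)$ if and only if $\sigma=o(n^{-1/2})$, and it then equals $(\kappa^2+o(1))\sigma^2n^2$ for a universal constant $\kappa>0$. We also show that rounding $X^\star$ recovers $\Pi^\star$ exactly under every perturbation of Frobenius norm below a constant. Up to that constant, no algorithm tolerates more.
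\end{abstract}

\section{Introduction}
Let $A$ and $B$ be the weighted adjacency matrices of two graphs on $[n]$. Aligning the graphs means finding a permutation matrix $\Pi$ that makes $\|A\Pi-\Pi B\|_F$ small. This quadratic assignment problem is hard in the worst case. The \emph{Birkhoff relaxation} searches instead over the set $\cB_n$ of doubly stochastic matrices:
\begin{equation}\label{eq:birk}
X^\star\in\arg\min_{X\in\cB_n}\|AX-XB\|_F^2 .
\end{equation}
Varma, Waldspurger and Massouli\'e \cite{VWM} showed that, on correlated Gaussian inputs, $X^\star$ is close to the planted permutation at low noise and far from it at higher noise. They conjectured that it is close whenever $\sigma=o(n^{-1/2})$, and discussed the obstacles to treating non-Gaussian entries. We prove the conjecture and its converse for all subgaussian entries, and we identify the limiting shape of the transition.

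\subsection{Wigner Model}
Fix $K>0$. A real symmetric matrix $A$ is a \emph{Wigner matrix} if the entries $\{A_{ij}\}_{i\le j}$ are independent and centered, $\E A_{ij}^2=1/n$ for $i<j$, and $\E\exp(nA_{ij}^2/K^2)\le2$ for $i\le j$. The entries need not be identically distributed. In the \emph{Wigner model}, we observe $A$ and
\[
B=(\Pi^\star)^T(A+\sigma Z)\Pi^\star ,
\]
where $A,Z$ are independent Wigner matrices and $\Pi^\star$ is the matrix of an unknown permutation $\pi^\star$. The model of \cite{VWM} is the case where $A$ and $Z$ come from the Gaussian Orthogonal Ensemble (GOE).

\subsection{Main Contributions}
First, we find the first-order asymptotics of $\|X^\star-\Pi^\star\|_F^2$ for every $\sigma\in(0,1]$. This closes the gaps on both sides of $n^{-1/2}$, describes the window $\sigma\asymp n^{-1/2}$, and gives the true error below the window, which is polynomially smaller than the best previous bound when $\sigma\le n^{-1/2-\epsilon}$.

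Second, these asymptotics are universal. The earlier proofs use the Haar distribution of GOE eigenvectors, whereas ours uses no eigenvectors.

Third, we prove a dimension-free inequality: a doubly stochastic matrix that nearly commutes with $A$ is near the identity. It implies that \eqref{eq:birk} has order-optimal robustness to worst-case noise.

\subsection{Related Work}
The closest works are \cite{VWM} and its sequel by Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}; see Table~\ref{tab}. The central estimate of \cite{MVVW} is $1-\Tr(X)/n\le C\log^4n\,\|AX-XA\|_F$ for GOE matrices, which they also prove on a larger feasible set. The scale $n^{-1/2}$ was predicted heuristically by Fan, Mao, Wu and Xu \cite{FMWX}, who prove exact recovery at $\sigma=O(1/\log n)$ for a different, regularized relaxation. Araya and Tyagi \cite{AT} treat the simplex relaxation at $\sigma=0$.

\begin{table}[h]\centering\small
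\begin{tabular}{|l|l|l|l|l|}\hline
Paper&Entries&$o(n)$ if&Size in that regime&$\Omega(n)$ if\\\hline
\cite{VWM}&Gaussian&$\sigma\le n^{-1-\epsilon}$&$O(n^{1-\epsilon/32})$&$\sigma\ge n^{-1/2+\epsilon}$\\
\cite{MVVW}&Gaussian&$\sigma=o(n^{-1/2}\log^{-4}n)$&$O(\sigma n^{3/2}\log^4n)$&as in \cite{VWM}\\
This paper&subgaussian&$\sigma=o(n^{-1/2})$&$(\kappa^2+o(1))\sigma^2n^2$&$\sigma=\Omega(n^{-1/2})$\\\hline
\end{tabular}
\caption{Results on $\|X^\star-\Pi^\star\|_F^2$ for the Birkhoff relaxation.}\label{tab}
\end{table}

Several of our tools come from elsewhere. Gaussian limits of graph polynomials go back to Janson and Nowicki \cite{JN}. Our diagrams are a two-rooted version of those of Jones and Pesenti \cite{JP}, who also give the rule for multiplying by $A$. We use the chaos bound of Krahmer, Mendelson and Rauhut \cite{KMR} together with Maurey's empirical method, and we adapt the marginal correction of Altschuler, Weed and Rigollet \cite{AWR}. The proof of Claim~\ref{cl:bounded} is inspired by Voiculescu's Fock space model of semicircular operators and by Mourre's positive commutator method.

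\section{Main Result}
We write $o_P(1)$ for a quantity that tends to zero in probability. All statements about $X^\star$ hold uniformly over the minimizers of \eqref{eq:birk}.

\begin{theorem}\label{th:main}
There are constants $\kappa,\psi\in(0,\infty)$ and a continuous, strictly increasing function $d:(0,\infty)\to(0,1)$, defined in \eqref{eq:def} and independent of $K$ and of the entry distributions, such that
\begin{equation}\label{eq:dbounds}
\frac{\kappa s}{1+\kappa s}\le d(s)\le\frac{s}{\sqrt{\psi^2+s^2}},\qquad \lim_{s\to0}\frac{d(s)}s=\kappa,
\end{equation}
and the following holds. In the Wigner model with any $\sigma=\sigma_n\in(0,1]$, and with $d_n=d(\sigma\sqrt n)$,
\begin{equation}\label{eq:main}
\|X^\star-(1-d_n)\Pi^\star\|_F=o_P(d_n\sqrt n),\qquad\text{and so}\qquad \|X^\star-\Pi^\star\|_F^2=(1+o_P(1))\,n\,d_n^2 .
\end{equation}
In particular:
\begin{itemize}
\item \textbf{Small-Perturbation:} if $\sigma\sqrt n\to0$, then $\|X^\star-\Pi^\star\|_F^2=(\kappa^2+o_P(1))\sigma^2n^2$.
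\item \textbf{Critical Window:} if $\sigma\sqrt n\to s\in(0,\infty)$, then $\|X^\star-\Pi^\star\|_F^2=(d(s)^2+o_P(1))n$.
\item \textbf{Well-Separation:} if $\sigma\sqrt n\to\infty$, then $\|X^\star-\Pi^\star\|_F^2=(1+o_P(1))n$.
\end{itemize}
\end{theorem}

The proof also removes the logarithms from the estimate of \cite{MVVW} on $\cB_n$, identifies the best constant, and gives a bound for each row.

\begin{theorem}\label{th:rigid}
Let $A$ be a Wigner matrix and fix $\epsilon>0$. With probability $1-o(1)$, every $X\in\cB_n$ satisfies
\[
1-\frac{\Tr X}n\le\Big(\frac1\psi+\epsilon\Big)\|AX-XA\|_F,\qquad \max_i(1-X_{ii})\le C\|AX-XA\|_F ,
\]
where $C$ depends only on $K$. The constant $1/\psi$ cannot be lowered.
\end{theorem}

\begin{corollary}\label{cor:adv}
There is $c=c(K)>0$ such that, with probability $1-o(1)$ over a Wigner matrix $A$, the following holds for every symmetric $H$ with $\|H\|_F\le c$. If $B=(\Pi^\star)^T(A+H)\Pi^\star$, then both row-wise maximization and the Hungarian projection of $X^\star$ return $\pi^\star$ exactly. In particular, for an Erd\H os--R\'enyi graph $G(n,p)$ with fixed $p\in(0,1)$, recovery is exact after any $c_pn$ edge edits, for some $c_p>0$. Both budgets are optimal up to constants among all estimators.
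\end{corollary}

The corollary is proved in Appendix~\ref{app:round}.

For intuition, recall from \cite{VWM} that minimizing the expected objective gives the profile $s^2/(2+s^2)$. By \eqref{eq:dbounds}, this has the wrong order near zero. The true minimizer adapts to the noise: it puts its off-diagonal mass where $AZ-ZA$ is positive, and so cancels part of $\sigma Z$. The following problem accounts for all such adaptations.

\subsection{The Limiting Problem}\label{sec:limit}
A \emph{diagram} is a finite simple graph with edges labelled $a$ or $z$, a left root $o$ and a right root $o'$, in which every connected component contains a root. The roots may coincide. Diagrams are identified up to isomorphisms that preserve the labels and each root. Let $\cH$ be the real Hilbert space with the diagrams as an orthonormal basis. We use the following notation.
\begin{itemize}
\item $\su$ consists of two isolated roots, and $\sz$ of two roots joined by a $z$-edge.
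\item $\sfl G$ is obtained from $G$ by joining a new vertex to $o$ with an $a$-edge and making the new vertex the left root. The diagram $\sfr G$ is defined likewise on the right. These maps extend to isometries of $\cH$, and $\sL=\sfl+\sfl^*-\sfr-\sfr^*$.
\item $\sP$ (resp.\ $\sP'$) is the orthogonal projection onto the diagrams with distinct roots whose right (resp.\ left) root is isolated.
\end{itemize}
A diagram is \emph{even} (resp.\ \emph{odd}) if it has a proper $2$-colouring in which the roots have the same colour (resp.\ different colours). It can be both. The closed spans $\cH_+$ and $\cH_-$ of these two classes satisfy $\sL\cH_\pm\subset\cH_\mp$. For $y\in\cH_+$, write $y=y_\off+y_\dg$ according to whether the roots are distinct or equal.

An even diagram with distinct roots is \emph{prime} if deleting the roots leaves a nonempty connected graph. An even diagram $G$ with distinct roots has no edge between them. It is therefore obtained in a unique way by gluing primes at the roots, say $k_P$ copies of each prime $P$. Let $(g_P)$ be independent standard Gaussians and $(h_k)$ the orthonormal Hermite polynomials. The map $G\mapsto\prod_Ph_{k_P}(g_P)$ identifies the closed span of these diagrams with the space of square-integrable functions of $g$. We thus view $y_\off$ as a random variable, and $\su$ as the constant $1$. For $\rho\ge0$ and $\beta\in\R$, put
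\[
\cC(\rho)=\{y\in\cH_+:\ y_\off\ge0\text{ a.s.},\ \sP y=\sP'y=\rho\su\},\qquad
\Psi(\rho,\beta)=\inf_{y\in\cC(\rho)}\|\sL y-\beta\sz\| .
\]
The quantities in Theorem~\ref{th:main} are
\begin{equation}\label{eq:def}
\psi=\Psi(1,0),\qquad\kappa=\arg\min_{t\ge0}\Psi(t,1),\qquad d(s)=\arg\min_{0\le\rho\le1}\Psi\big(\rho,s(1-\rho)\big).
\end{equation}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:rigid}}
The substitution $X\mapsto X(\Pi^\star)^T$ reduces the problem to $\Pi^\star=I$. Constants $c,C>0$ depend only on $K$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. Let $J=\one\one^T$ and $U=J/n$. We write w.h.p.\ for probability $1-o(1)$, and w.o.p.\ for probability $1-O(n^{-k})$ for every $k$. By standard subgaussian bounds \cite[Section 4.4]{V}, the norm of a Wigner matrix has bounded moments of every order, and w.o.p.
\begin{equation}\label{eq:std}
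\|A\|,\|Z\|\le C,\qquad\max_{i,j}|A_{ij}|,\ \max_{i,j}|Z_{ij}|\le n^{-1/2}\log n .
\end{equation}

Let $A_\circ,Z_\circ$ be $A,Z$ with their diagonals set to zero. Put $LY=A_\circ Y-YA_\circ$ and $\hat Z=Z_\circ/\sqrt n$. The map $L$ is self-adjoint. For $\rho\ge0$ and $\beta\in\R$, define
\begin{gather*}
\cC_n(\rho)=\{Y:\ \Tr Y=0,\ Y_{ij}\ge0\text{ for }i\ne j,\ Y\one=Y^T\one=\rho\one\},\\
\Psi_n(\rho,\beta)=\min_{Y\in\cC_n(\rho)}\|LY-\beta\hat Z\|_F .
\end{gather*}
The set $\cC_n(\rho)$ is compact and convex. The function $\Psi_n$ is convex, positively homogeneous, and $\|\hat Z\|_F$-Lipschitz in $\beta$. Every $X\in\cB_n$ decomposes as
\begin{equation}\label{eq:dec}
X=(1-\rho)I+Y,\qquad\rho=1-\Tr(X)/n,\qquad Y\in\cC_n(\rho).
\end{equation}

We need three lemmas. The first gives crude uniform bounds and is proved in Appendix~\ref{app:crude}.

\begin{lemma}\label{lem:crude}
The following hold w.o.p.
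\begin{enumerate}
\item[(i)] For all $\rho\ge0$ and $Y\in\cC_n(\rho)$,
\[
\max_i(\rho-Y_{ii})\le C(\|LY\|_F+\rho),\qquad\|Y\|_F\le C\log^3n\,(\|LY\|_F+\rho).
\]
\item[(ii)] For all $X\in\cB_n$, $\ \sigma^2\|X\|_F^2\le C\|AX-XB\|_F^2+C\sqrt n\log^2n$.
\end{enumerate}
\end{lemma}

The second is the main step and is proved in Section~\ref{sec:conv}.

\begin{lemma}\label{lem:conv}
Fix $\rho>0$ and $\beta\in\R$. Then $\Psi_n(\rho,\beta)\to\Psi(\rho,\beta)$ in probability. There are random $\tilde Y\in\cC_n(\rho)$ with $\|L\tilde Y-\beta\hat Z\|_F=\Psi(\rho,\beta)+o_P(1)$ and $\max_i|\tilde Y_{ii}|=o_P(1)$. The infimum defining $\Psi(\rho,\beta)$ is attained at some $y$ with $\|y\|\le C(\rho+|\beta|)$.
\end{lemma}

The third concerns only the limit and is proved in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
On $[0,\infty)\times\R$, the function $\Psi^2$ is continuous, strictly convex, and positive away from the origin. The minimizers in \eqref{eq:def} exist and are unique, and $\kappa>0$. The function $d$ is continuous and strictly increasing, and satisfies \eqref{eq:dbounds}.
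\end{lemma}

We also use the convexity lemma \cite{P}: pointwise convergence in probability of convex functions on an open interval is uniform on compact subsets. It has the following consequence.
\begin{quote}
(Cvx) Let $F_n$ be random convex functions on $[0,\infty)$ that converge in probability at each $x>0$ to a function $F$ with a unique minimizer $x_0>0$. Then $\inf F_n\to F(x_0)$ in probability, and $F_n(x_n)\le F(x_0)+o_P(1)$ implies $x_n\to x_0$ in probability.
\end{quote}

\subsection{Part I: Rigidity}
\begin{proof}[Proof of Theorem~\ref{th:rigid}]
By homogeneity, $\|LY\|_F\ge\rho\Psi_n(1,0)$ on $\cC_n(\rho)$, and $\Psi_n(1,0)\to\psi>0$. Lemma~\ref{lem:crude}(i) therefore gives, w.h.p.\ and for all $\rho$ and $Y\in\cC_n(\rho)$,
\begin{equation}\label{eq:cone}
\rho\le\Big(\frac1\psi+o_P(1)\Big)\|LY\|_F,\quad\max_i(\rho-Y_{ii})\le C\|LY\|_F,\quad\|Y\|_F\le C\log^3n\,\|LY\|_F .
\end{equation}
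In \eqref{eq:dec} we have $1-X_{ii}=\rho-Y_{ii}$, and by \eqref{eq:std} and \eqref{eq:cone},
\begin{equation}\label{eq:diag}
\|AX-XA-LY\|_F\le2n^{-1/2}\log n\,\|Y\|_F=o(1)\|LY\|_F .
\end{equation}
Both inequalities follow. If $Y$ attains $\Psi_n(1,0)$, then $X=(1-t)I+tY$ lies in $\cB_n$ for small $t>0$, and $\|AX-XA\|_F=t(\psi+o_P(1))$. So $1/\psi$ is optimal.
\end{proof}

\subsection{Part II: Well-Separation}
We now prove \eqref{eq:main}. Put $s=\sigma\sqrt n$. By passing to subsequences, we may assume that $s\to s_\infty\in[0,\infty]$, and that either $\sigma>n^{-1/5}$ for all $n$ or $\sigma\le n^{-1/5}$ for all $n$. Comparison with $I$ and $U$ gives, w.h.p.,
\begin{equation}\label{eq:val}
\|AX^\star-X^\star B\|_F\le C\min(s,1).
\end{equation}
If $\sigma>n^{-1/5}$, Lemma~\ref{lem:crude}(ii) gives $\|X^\star\|_F^2\le Cn^{9/10}\log^2n$. Since $d_n\to1$, this proves \eqref{eq:main}.

Assume from now on that $\sigma\le n^{-1/5}$. For $X$ as in \eqref{eq:dec}, let $\beta=s(1-\rho)$. By (Cvx), $\inf_t\Psi_n(t,1)\to\Psi(\kappa,1)>0$. Hence w.h.p.\ $\|LY-\beta\hat Z\|_F\ge c\beta$ for all $X$, and the triangle inequality improves this to $c(\beta+\|LY\|_F)$. Moreover,
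\[
AX-XB=(AX-XA)-\beta Z/\sqrt n-\sigma YZ .
\]
By \eqref{eq:std}, \eqref{eq:cone} and \eqref{eq:diag}, this differs from $LY-\beta\hat Z$ by $o(1)(\beta+\|LY\|_F)$ in Frobenius norm. So w.h.p., uniformly over $\cB_n$,
\begin{equation}\label{eq:obj}
\|AX-XB\|_F=(1+o(1))\|LY-\beta\hat Z\|_F\ge c(\beta+\|LY\|_F).
\end{equation}
Write $X^\star=(1-\rho^\star)I+Y^\star$. Equations \eqref{eq:cone}, \eqref{eq:val} and \eqref{eq:obj} give $\|Y^\star\|_F\le C\min(s,1)\log^3n$, which is $o(d_n\sqrt n)$ by \eqref{eq:dbounds}. It remains to prove that $\rho^\star/d_n\to1$ in probability. If $s_\infty=\infty$, this holds because \eqref{eq:val} and \eqref{eq:obj} give $s(1-\rho^\star)\le C$.

\subsection{Part III: Small-Perturbation and the Critical Window}
Let $s_\infty<\infty$. The convex functions $F_n(x)=\Psi_n(x,1-sx)$ converge in probability at each $x>0$ to $F(x)=\Psi(x,1-s_\infty x)$. Put $x_0=\kappa$ if $s_\infty=0$, and $x_0=d(s_\infty)/s_\infty$ otherwise. By homogeneity and Lemma~\ref{lem:profile}, $x_0$ is the unique minimizer of $F$. Also $s_\infty x_0<1$ and $d_n/s\to x_0>0$.

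Take $\tilde Y$ from Lemma~\ref{lem:conv} with parameters $(x_0,1-s_\infty x_0)$. Its diagonal is uniformly small, so $X=(1-sx_0)I+s\tilde Y$ lies in $\cB_n$ w.h.p. Applying \eqref{eq:obj} to $X^\star$ and to $X$ gives
\[
sF_n(\rho^\star/s)\le(1+o(1))\|AX^\star-X^\star B\|_F\le(1+o(1))\|AX-XB\|_F=s\,(F(x_0)+o_P(1)).
\]
By (Cvx), $\rho^\star/s\to x_0$ in probability. This completes the proof of Theorem~\ref{th:main}.\qed

\section{Proof of Lemma~\ref{lem:conv}}\label{sec:conv}
For a random matrix or vector $W$, write $\nn W^2=\E\|W\|_F^2$. The lower bound on $\Psi_n$ comes from a weak limit of near-minimizers. These must be bounded, and Lemma~\ref{lem:crude} misses this by a factor $\log^3n$. The next claim removes that factor for one particular near-minimizer.

\begin{claim}\label{cl:bounded}
Let $\eta=\log^{-7}n$. Let $Y_n$ minimize $\|LY-\beta\hat Z\|_F^2+\eta\|Y\|_F^2$ over $\cC_n(\rho)$, with value $V_n$. Then $(V_n)$ is uniformly integrable, $V_n=\Psi_n(\rho,\beta)^2+o_P(1)$, and $\limsup_n\nn{Y_n}\le C(\rho+|\beta|)$.
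\end{claim}

To relate matrices to diagrams, put $\xi^a=\sqrt nA_\circ$ and $\xi^z=\sqrt nZ_\circ$, and define
\[
T_G(i,j)=|\Aut G|^{-1/2}\,n^{-|V(G)|/2}\sum_{\phi}\ \prod_{\{v,w\}\in E(G)}\xi^{\mathrm{label}(v,w)}_{\phi(v)\phi(w)} .
\]
The sum is over injections $\phi:V(G)\to[n]$ with $\phi(o)=i$ and $\phi(o')=j$. Extend $T$ linearly to finite combinations of diagrams. For example, $T_\sz=\hat Z$ and $T_\su=U-I/n$.

\begin{claim}\label{cl:diagram}
Let $f,f'$ be fixed finite combinations of diagrams.
\begin{enumerate}
\item[(i)] $\langle T_f,T_{f'}\rangle\to\langle f,f'\rangle$ in mean square.
\item[(ii)] $\nn{LT_f-T_{\sL f}}$, $\nn{T_fU-T_{\sP f}}$ and $\nn{UT_f-T_{\sP'f}}$ tend to zero.
\item[(iii)] Let $f\in\cH_+$. The variables $nT_f(i,j)$, $i\ne j$, and $\sqrt n\,T_f(i,i)$ have bounded moments of every order. Along any sequence of pairs $i\ne j$, $nT_f(i,j)$ converges in law to $f_\off(g)$.
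\end{enumerate}
\end{claim}

Both claims are proved in Appendix~\ref{app:claims}. By homogeneity we take $\rho=1$. We abbreviate $\Psi=\Psi(1,\beta)$, and take positive and negative parts of matrices entrywise.

\paragraph{Upper bound.}
Fix $y\in\cC(1)$ and $\theta\in(0,1/10)$. Choose $\lambda\ge1$ with $\|(y_\off-\lambda)_+\|\le\theta^2$, and then a finite combination $f\in\cH_+$ with $\|f-y\|\le\theta^3/\lambda$. Write $T_f=T+D$, where $D$ is the diagonal part. By Claim~\ref{cl:diagram}(iii), $\max_i|D_{ii}|=o_P(1)$, $\lim\nn{T_-}\le\theta^3/\lambda$ and $\lim\nn{(T-\lambda U)_+}\le2\theta^2$. By Markov's inequality and parts (i) and (ii), with probability at least $1-5\theta^2-o(1)$,
\[
\|T_-\|_F,\ \|TU-U\|_F,\ \|UT-U\|_F\le\frac{\theta^2}\lambda,\qquad\|(T-\lambda U)_+\|_F\le\theta,\qquad\max_i|D_{ii}|\le\frac\theta2 .
\]
On this event we correct $T_f$ in three steps.

First, clip the entries of $T$ to $[0,\lambda/n]$. The result $N_1$ satisfies $\|N_1-T\|_F\le2\theta$. Since $N_1\le T+T_-$, we have $\sum_i((N_1\one)_i-1)_+\le2n\theta^2/\lambda$, and likewise for columns.

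Second, scale each row whose sum exceeds $1$ down to sum $1$, and then do the same for columns. Call the result $N_2$. The matrix $N_1-N_2$ has entries in $[0,\lambda/n]$ and total mass at most $4n\theta^2/\lambda$. Hence $\|N_1-N_2\|_F\le2\theta$.

Third, put $N_3=(1-\theta)N_2+D$, $p=\one-N_3\one$ and $q=\one-N_3^T\one$. The entries of $p$ and $q$ lie in $[\theta/2,2]$, and the two vectors have the same sum $S\ge\theta n/2$. Since $\|N_2U-U\|_F$ and $\|UN_2-U\|_F$ are at most $5\theta$, we have $\|p\|_2,\|q\|_2\le7\theta\sqrt n$. Thus $\|pq^T/S\|_F\le98\theta$. The matrix $N=N_3+pq^T/S$ has unit row and column sums and nonnegative off-diagonal entries. It also satisfies $\max_i|N_{ii}|=o_P(1)$ and $\|N-T_f\|_F\le C(1+\|y\|)\theta+o_P(1)$.

With $\tau=\Tr(N)/n=o_P(1)$, the matrix $\tilde Y=(N-\tau I)/(1-\tau)$ lies in $\cC_n(1)$. Since $LI=0$, Claim~\ref{cl:diagram} gives
\[
\|L\tilde Y-\beta\hat Z\|_F\le\|\sL y-\beta\sz\|+C(1+\|y\|)\theta+o_P(1).
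\]
Let $y$ run through a minimizing sequence and let $\theta\to0$, diagonally in $n$. We obtain $\tilde Y\in\cC_n(1)$ with $\max_i|\tilde Y_{ii}|=o_P(1)$ and $\|L\tilde Y-\beta\hat Z\|_F\le\Psi+o_P(1)$. By Claim~\ref{cl:bounded},
\begin{equation}\label{eq:upper}
\E(V_n-\Psi^2)_+\to0 .
\end{equation}

\paragraph{Lower bound.}
Since $\nn{Y_n}$ is bounded, every subsequence has a further subsequence along which $\E\langle Y_n,T_G\rangle$ converges for every even $G$. For a finite combination $f\in\cH_+$, the limit of $\E\langle Y_n,T_f\rangle$ is at most $C(1+|\beta|)\|f\|$ in absolute value. It therefore equals $\langle y,f\rangle$ for some $y\in\cH_+$ with $\|y\|\le C(1+|\beta|)$.

We check that $y\in\cC(1)$. Since $Y_nU=U$,
\[
\langle\sP y,f\rangle=\lim\E\langle Y_n,T_fU\rangle=\lim\E\langle U,T_f\rangle=\langle\su,f\rangle .
\]
So $\sP y=\su$, and likewise $\sP'y=\su$. If $f=f_\off$, then $\langle Y_n,T_f\rangle\ge-\|Y_n\|_F\|(T_f)_-\|_F$. Claim~\ref{cl:diagram}(iii) then gives $\langle y,f\rangle\ge-C(1+|\beta|)\|f_-\|$. By density this holds for every square-integrable function $f$ of $g$. The choice $f=(y_\off)_-$ shows that $y_\off\ge0$.

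For a finite combination $f\in\cH_-$ we have $\sL f\in\cH_+$, so
\[
\langle\sL y-\beta\sz,f\rangle=\lim\E\langle LY_n-\beta\hat Z,T_f\rangle\le\|f\|\liminf(\E V_n)^{1/2}.
\]
As $\sL y-\beta\sz\in\cH_-$, this and \eqref{eq:upper} give $\Psi^2\le\|\sL y-\beta\sz\|^2\le\liminf\E V_n\le\limsup\E V_n\le\Psi^2$. Thus $y$ is a minimizer, and $\E V_n\to\Psi^2$ along the full sequence. With \eqref{eq:upper}, we get $\E|V_n-\Psi^2|\to0$. Hence $\Psi_n(1,\beta)\to\Psi$ in probability.\qed

\section{Conclusion and Future Work}
The distance from the Birkhoff solution to the planted permutation is governed by one universal function of $\sigma\sqrt n$. We characterize this function variationally, but we have no closed form for it or for $\kappa$ and $\psi$. The theorem locates $X^\star$ in Frobenius norm and does not determine how far above $n^{-1/2}$ rounding succeeds under random noise. Sparse graphs, whose normalized entries are not uniformly subgaussian, are also outside its scope.

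\appendix
\section{Rounding Procedures}\label{app:round}
\begin{proof}[Proof of Corollary~\ref{cor:adv}]
Take $\Pi^\star=I$. Comparison with $I$ and the bound $\|X^\star\|\le1$ give
\[
\|AX^\star-X^\star A\|_F\le\|AX^\star-X^\star B\|_F+\|X^\star H\|_F\le2\|H\|_F .
\]
For small $c$, Theorem~\ref{th:rigid} gives $X^\star_{ii}>1/2$ for all $i$. Each diagonal entry is then the strict maximum of its row, so both procedures return the identity.

If $\mathrm{Adj}$ is the adjacency matrix of $G(n,p)$, then $(\mathrm{Adj}-p(J-I))/\sqrt{np(1-p)}$ is a Wigner matrix. Normalizing both graphs in this way does not change the minimizers, because $J$ and $I$ commute with every $X\in\cB_n$. A set of $k$ edits has $\|H\|_F^2=2k/(np(1-p))$.

Finally, exchanging two vertices changes $A$ by at most $4\|A\|$ in Frobenius norm, and changes a graph in at most $2n$ pairs. With such budgets, the observation $B=A$ is consistent with two different permutations.
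\end{proof}

\section{Technical Details for Theorems~\ref{th:main} and~\ref{th:rigid}}
\subsection{Proof of Lemma~\ref{lem:crude}}\label{app:crude}
\paragraph{The diagonal bound.}
The matrix $Q=\rho I-Y$ has zero row and column sums and nonpositive off-diagonal entries. Its diagonal entries $\epsilon_i\ge0$ sum to $n\rho$. Let $m=\max_i\epsilon_i$ and $a_i=A_\circ e_i$. Rosenthal's inequality and a union bound show that w.o.p.\ all entries of $A_\circ^2-I$ are at most $1/4$ in absolute value, and $\|a_i\|_4^4\le C/n$ for all $i$. Then $(A_\circ^2Q)_{ii}$ and $(QA_\circ^2)_{ii}$ are both at least $\epsilon_i/2$. By the inequality $2|xy|\le x^2+y^2$ and Cauchy--Schwarz,
\[
a_i^TQa_i\le2\sum_k\epsilon_k(a_i)_k^2\le2\sqrt{mn\rho}\,\|a_i\|_4^2\le C\sqrt{m\rho}.
\]
Therefore
\[
C\|LY\|_F\ge(L^2Q)_{ii}=(A_\circ^2Q)_{ii}+(QA_\circ^2)_{ii}-2a_i^TQa_i\ge\epsilon_i-C\sqrt{m\rho}.
\]
Maximizing over $i$ gives $m\le C(\|LY\|_F+\rho)$.

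\paragraph{A chaos estimate.}
We use \cite[Theorem 3.1 and (2.1)]{KMR}. Let $\xi$ have independent, centered, unit-variance, $K$-subgaussian coordinates. Let $\mathcal M$ be a set of matrices with Frobenius norms at most $r_F$ and operator norms at most $r_2$. Suppose that its covering numbers in operator norm satisfy $\int_0^\infty\sqrt{\log N(\mathcal M,x)}\,dx\le\gamma$. Then, for $t>0$,
\[
\sup_{M\in\mathcal M}\big|\|M\xi\|_2^2-\E\|M\xi\|_2^2\big|\le C(\gamma^2+\gamma r_F+r_Fr_2)+t
\]
except with probability $2\exp(-c\min\{t^2/(r_2(\gamma+r_F))^2,\ t/r_2^2\})$.

Every $X\in\cB_n$ is the mean of a random permutation matrix. By the matrix Bernstein inequality, for $0<x\le2$ it is within $x$ of an average of $\lceil Cx^{-2}\log n\rceil$ permutation matrices. So $\log N(\cB_n,x)\le Cx^{-2}n\log^2n$. For $x\le1/n$ we use instead the volume bound $n^2\log(1+2/x)$. The entropy integral of $\cB_n$ is thus at most $C\sqrt n\log^2n$.

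Let $\xi$ list the entries of $\sqrt nA$ and $\sqrt nZ$ above the diagonal, and fix $\sigma'\in\{0,\sigma\}$. The map $\xi\mapsto LX-\sigma'XZ_\circ$ depends linearly on $X$. It has operator norm at most $C\|X\|/\sqrt n$ and Frobenius norm at most $C\|X\|_F$. Let $\mathcal T=\{X-\Tr(X)I/n:X\in\cB_n\}$, and fix $1\le R\le\sqrt n$. We may take $\gamma=C\log^2n$, $r_2=C/\sqrt n$, $r_F=CR$ and $t=\gamma(\gamma+r_F)$. So w.o.p., for all $X\in\cB_n\cup\mathcal T$ with $\|X\|_F\le R$,
\begin{equation}\label{eq:chaos}
\|LX-\sigma'XZ_\circ\|_F^2\ge\E\|LX-\sigma'XZ_\circ\|_F^2-C\log^2n\,(\log^2n+R).
\end{equation}

\paragraph{Conclusion.}
For (ii), take $\sigma'=\sigma$ and $R=\sqrt n$. The expectation in \eqref{eq:chaos} is at least $\sigma^2\|X\|_F^2/2$. By \eqref{eq:std}, restoring the diagonals of $A$ and $Z$ changes the residual by at most $3\log n$ in Frobenius norm.

For (i), take $\sigma'=0$ and $R=\log^3n$. For a fixed traceless $Y$,
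\[
\E\|LY\|_F^2=\frac{2(n-1)}n\|Y\|_F^2-\frac2n\sum_{i\ne j}(Y_{ii}Y_{jj}+Y_{ij}Y_{ji})\ge\Big(2-\frac4n\Big)\|Y\|_F^2 .
\]
So every $Y\in\mathcal T$ with $\|Y\|_F=R$ has $\|LY\|_F\ge R$. As $\mathcal T$ is convex and contains $0$, scaling gives $\|Y\|_F\le\max(R,\|LY\|_F)$ on $\mathcal T$. For a nonzero $Y\in\cC_n(\rho)$ we have $I-Q/m\in\cB_n$, so $Y/m\in\mathcal T$. Hence $\|Y\|_F\le\max(mR,\|LY\|_F)$, and the bound on $m$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
\paragraph{Continuity.}
By definition, $\Psi$ is convex, positively homogeneous and $1$-Lipschitz in $\beta$. Each $y\in\cC(\rho)$ has $\E y_\off=\langle y,\su\rangle=\rho$, so $y_\off=0$ on $\cC(0)$. The vector $\sL\sz=\sfl\sz-\sfr\sz$ involves only diagrams with distinct roots. Hence $\sL y\perp\sz$ on $\cC(0)$, and $\Psi(0,\beta)=|\beta|$ is attained at $y=0$. The norm bound of Lemma~\ref{lem:conv} and weak compactness show that $\Psi$ is lower semicontinuous. A finite, convex, lower semicontinuous function on $[0,\infty)$ is continuous. So $\Psi$ is continuous in $\rho$, and hence jointly continuous.

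\paragraph{Strict convexity.}
For $x\in\{\su,\sz\}$, the diagrams $\sfl^p\sfr^qx$ with $p,q\ge0$ are distinct and span an invariant subspace of $\sL$. There $\sL$ acts as $S\otimes I-I\otimes S$, where $S$ is the adjacency operator of the half-line. The spectral measure of $\sL$ at $x$ is therefore the law of the difference of two independent semicircular variables. Its density is continuous and positive at $0$. The absence of an atom gives $\su\perp\ker\sL$. The divergence of the integral of $\lambda^{-2}$ shows that $\sz$ is not in the range of $\sL$.

Let $y,y'$ be minimizers for $(\rho,\beta),(\rho',\beta')$. If $\sL y-\beta\sz=\sL y'-\beta'\sz$, these two facts give first $\beta=\beta'$ and then $\rho-\rho'=\langle y-y',\su\rangle=0$. Distinct parameters thus have distinct optimal residuals. Strict convexity of the squared norm now shows that $\Psi^2$ is strictly convex. Taking $(\rho',\beta')=(0,0)$ shows that $\Psi>0$ away from the origin.

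\paragraph{The constants.}
Multiply each diagram by $(-1)^{\#\{z\text{-edges}\}}$. This isometry commutes with $\sL,\sP,\sP'$ and sends $\sz$ to $-\sz$. It acts on functions of $g$ by changing the signs of some coordinates, so it preserves $\cC(\rho)$. Thus $\Psi$ is even in $\beta$, and
\begin{equation}\label{eq:sandwich}
\psi^2\rho^2\le\Psi(\rho,\beta)^2\le\psi^2\rho^2+\beta^2 .
\end{equation}
The first inequality follows from convexity. For the second, average $\|\sL y\pm\beta\sz\|^2$ for a minimizer $y$ at $(\rho,0)$.

Hence $\Psi(\cdot,1)$ is coercive and has a unique minimizer $\kappa$. To see that $\kappa>0$, consider the primes $P_1=\sfl\sz$ and $P_2=\sfr\sz$, and let $y=2\cdot\mathbf 1\{g_{P_1}>g_{P_2}\}$. Its Hermite expansion consists of $\su$ and of diagrams with no isolated root, so $y\in\cC(1)$. Also $\langle\sL y,\sz\rangle=2\E(g_{P_1}-g_{P_2})_+>0$. For small $t>0$, therefore, $\Psi(t,1)\le\|t\sL y-\sz\|<1=\Psi(0,1)$.

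\paragraph{The profile.}
By continuity and strict convexity, $d(s)$ exists and is unique. From \eqref{eq:sandwich},
\[
\psi^2d(s)^2\le\min_{0\le\rho\le1}\big(\psi^2\rho^2+s^2(1-\rho)^2\big)=\frac{\psi^2s^2}{\psi^2+s^2}.
\]
This is the upper bound in \eqref{eq:dbounds}, and it shows that $d(s)<1$. The substitution $\rho=st/(1+st)$ gives $d(s)=st(s)/(1+st(s))$, where $t(s)$ is the unique minimizer of $\Psi(t,1)/(1+st)$ over $t\ge0$. The same definition gives $t(0)=\kappa$. For $0\le s<s'$, multiplying the optimality inequalities of $t(s)$ and $t(s')$ yields $(s'-s)(t(s')-t(s))\ge0$. So $t(\cdot)$ is nondecreasing and locally bounded. By uniqueness of the minimizer, it is continuous on $[0,\infty)$. The remaining assertions follow from the formula for $d$.\qed

\section{Technical Details for Lemma~\ref{lem:conv}}\label{app:claims}
Only $A_\circ$ and $Z_\circ$ appear in this appendix, so we drop the subscript.

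\subsection{Proof of Claim~\ref{cl:bounded}}
Write $Y=Y_n$ and $R=LY-\beta\hat Z$. Testing with $\rho(J-I)/(n-1)$ gives
\begin{equation}\label{eq:apriori}
\|R\|_F^2+\eta\|Y\|_F^2=V_n\le C(\rho+|\beta|)^2(1+\|A\|+\|Z\|)^2 .
\end{equation}
So $V_n$ is uniformly integrable and $\nn{LY}\le C(\rho+|\beta|)$. By Lemma~\ref{lem:crude}(i), a minimizer for $\Psi_n(\rho,\beta)$ has squared norm $O(\log^6n)$ w.h.p. Hence $V_n=\Psi_n(\rho,\beta)^2+o_P(1)$.

It remains to bound $\nn Y$. We construct a test matrix $M$ for which $LM$ is close to $Y$ plus a matrix with flat columns. The latter correlates weakly with $Y$, because positivity controls the $\ell_1$ norms of the columns of $Y$.

Below, $\tilde O$ hides powers of $\log n$. By \eqref{eq:apriori}, each fixed moment of $\|Y\|_F$ is $\tilde O(1)$. In particular, inside expectations we may bound $\|A\|$ by $C$ at a cost smaller than any power of $1/n$.

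\paragraph{Step 1: stability.}
For a pair $e=\{i,k\}$, let $\E_e$ integrate out $A_{ik}$. Let $\E_i$ integrate out the whole vector $a_i=Ae_i$. Put $\Delta_e=1-\E_e$, $\Delta_i=1-\E_i$ and $\mathcal I=\sum_e\nn{\Delta_eY}^2$.

Set $A_{ik}=A_{ki}$ to zero, and let $\delta L,\delta Y,\delta R$ be the resulting changes in $L,Y,R$. Adding the first-order optimality inequalities of the two problems gives
\[
\|\delta R\|_F^2+\eta\|\delta Y\|_F^2\le\langle\delta R,(\delta L)Y\rangle-\langle(\delta L)R,\delta Y\rangle .
\]
Hence $\|\delta Y\|_F^2\le\eta^{-2}(\|(\delta L)Y\|_F^2+\|(\delta L)R\|_F^2)$. Here $(\delta L)W=-A_{ik}(S_eW-WS_e)$ with $S_e=e_ie_k^T+e_ke_i^T$, and $\sum_e\|S_eW-WS_e\|_F^2\le4n\|W\|_F^2$ for every $W$. Since $Y+\delta Y$ does not depend on $A_{ik}$, we have $\nn{\Delta_eY}\le\nn{\delta Y}$. Thus
\begin{equation}\label{eq:infl}
\mathcal I\le4n\eta^{-2}\,\E\Big[\max_{i,k}A_{ik}^2\,(\|Y\|_F^2+\|R\|_F^2)\Big]=\tilde O(1),\qquad\sum_i\nn{\Delta_iY}^2\le2\mathcal I ,
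\end{equation}
where the last bound is the Efron--Stein inequality.

\paragraph{Step 2: the test matrix.}
Let $y_i$ be row $i$ of $Y$, and let $M$ have rows $m_i=a_i^T\E_iY$. If $W$ does not depend on $a_i$, then $\nn{a_i^TW}^2\le\nn W^2/n$. In particular, $\nn M\le\nn Y$. For $k\ne i$,
\begin{equation}\label{eq:dm}
\Delta_im_k=A_{ik}\E_ky_i+b_{ik},\qquad b_{ik}=\sum_{l\ne i}A_{kl}\,\E_k\Delta_iy_l .
\end{equation}
The vector $b_{ik}$ does not depend on $A_{ik}$, and for $k'\notin\{i,k\}$,
\begin{equation}\label{eq:b}
\nn{b_{ik}}^2\le\tfrac1n\nn{\Delta_iY}^2,\qquad\nn{\Delta_{ik'}b_{ik}}^2\le\tfrac1n\nn{\Delta_{ik'}Y}^2 .
\end{equation}
Let $A^{(i)}=A-e_ia_i^T-a_ie_i^T$ and $W^i=\E_iM-(\E_iY)A^{(i)}$. Neither depends on $a_i$. Row $i$ of $LM$ is $\sum_kA_{ik}m_k-m_iA$. By \eqref{eq:dm}, it equals $p_i+q_i-r_i+a_i^TW^i$, where
\[
p_i=\sum_{k\ne i}A_{ik}^2\E_ky_i,\qquad q_i=\sum_{k\ne i}A_{ik}b_{ik},\qquad r_i=\big(a_i^T(\E_iY)e_i\big)a_i^T+\big(a_i^T(\E_iY)a_i\big)e_i^T .
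\]

\paragraph{Step 3: the terms $p_i,q_i,r_i$.}
Writing $y_i=\E_ky_i+\Delta_ky_i$ and using $\E A_{ik}^4\le C/n^2$, we get
\[
\Big|\E\big[A_{ik}^2\langle y_i,\E_ky_i\rangle\big]-\tfrac1n\nn{y_i}^2\Big|\le\tfrac Cn\nn{\Delta_ky_i}\nn{y_i}.
\]
By \eqref{eq:infl} and Cauchy--Schwarz, $\sum_i\E\langle y_i,p_i\rangle=\nn Y^2+\tilde O(n^{-1/2})$.

For $k\ne k'$, the fact that $A_{ik}$ and $A_{ik'}$ are centered gives
\[
\E\langle A_{ik}b_{ik},A_{ik'}b_{ik'}\rangle=\E\langle A_{ik}\Delta_{ik'}b_{ik},A_{ik'}\Delta_{ik}b_{ik'}\rangle .
\]
By \eqref{eq:b}, this is at most $n^{-2}\nn{\Delta_{ik'}Y}\nn{\Delta_{ik}Y}$. Each term with $k=k'$ is at most $n^{-2}\nn{\Delta_iY}^2$. Summing gives $\sum_i\nn{q_i}^2\le4\mathcal I/n$.

Since $\E_iY$ is traceless, the quadratic form $a_i^T(\E_iY)a_i$ has conditional mean $-(\E_iY)_{ii}/n$. Its conditional variance is at most $Cn^{-2}\|\E_iY\|_F^2$. The first term of $r_i$ has second moment at most $C\nn{Ye_i}^2/n$. So $\sum_i\nn{r_i}^2\le C\nn Y^2/n$.

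Put $F_{ij}=a_i^TW^ie_j$. Since $\langle LY,M\rangle=\langle Y,LM\rangle$, the three estimates give
\begin{equation}\label{eq:mourre}
\nn Y^2\le\nn{LY}\nn Y+\E\sum_{i,j}|Y_{ij}F_{ij}|+o(1).
\end{equation}

\paragraph{Step 4: the columns of $F$ are flat.}
Let $W=M-YA$, so that $\nn W\le C\nn Y+O(1/n)$. We have
\[
W-W^i=\Delta_iM-(\Delta_iY)A^{(i)}-Y(e_ia_i^T+a_ie_i^T).
\]
For each of the three terms, the squared $L^2$ norms sum over $i$ to $\tilde O(1)$. For the first, use \eqref{eq:dm}, \eqref{eq:b} and $\Delta_im_i=m_i$. For the second, use \eqref{eq:infl}. For the third, the sum is at most $4\E[\|A\|^2\|Y\|_F^2]$. With $v_{ij}=\|W^ie_j\|_2/\sqrt n$ and $v_j=\|We_j\|_2/\sqrt n$, it follows that
\[
\E\sum_{i,j}(v_{ij}-v_j)^2=\tilde O(1/n),\qquad\sum_{i,j}v_j^2=\|W\|_F^2 .
\]
As $W^i$ does not depend on $a_i$, we have $\E_iF_{ij}^4\le Cv_{ij}^4$. So $\E_i(|F_{ij}|-\lambda v_{ij})_+^2\le Cv_{ij}^2/\lambda^2$ for any fixed $\lambda>0$. By Cauchy--Schwarz,
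\[
\E\sum_{i,j}|Y_{ij}F_{ij}|\le\lambda\,\E\sum_{i,j}|Y_{ij}|v_j+\frac C\lambda\nn Y^2+o(1).
\]
Because $Y\in\cC_n(\rho)$, we have $\sum_i|Y_{ij}|\le\rho+2|Y_{jj}|$. Hence $\sum_{i,j}|Y_{ij}|v_j\le(\rho+2\|Y\|_F/\sqrt n)\|W\|_F$. Substituting in \eqref{eq:mourre},
\[
\nn Y^2\le\big(\nn{LY}+C\lambda\rho\big)\nn Y+\frac C\lambda\nn Y^2+o(1).
\]
Taking $\lambda=2C$ proves the claim.\qed

\subsection{Proof of Claim~\ref{cl:diagram}}
We start with a moment bound. Let $H$ be a graph with $r\in\{1,2\}$ root vertices and no isolated non-root vertex. Let each edge carry one of the centered variables $\xi^a$, $\xi^z$, $\xi^a\xi^z$, $(\xi^a)^2-1$. Let $\Sigma_H$ be $n^{-(|V(H)|-r)/2}$ times the sum of the product of the edge variables, over injections with prescribed images of the roots. In a product of such sums, a term with nonzero mean uses each of its pairs of indices at least twice. It thus uses each of its non-root indices at least twice. Counting indices shows that $\Sigma_H$ has bounded moments of every order.

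\paragraph{Proof of (iii).}
The moment bounds follow from the above. Let $G_1,\dots,G_p$ be even diagrams with distinct roots. In $\E\prod_qnT_{G_q}(i,j)$, only terms that use each non-root index exactly twice survive in the limit. At such an index, the two factors must have the same incident edges with the same labels. By connectedness, each prime of each factor is then matched isomorphically with a prime of another factor, and the term has mean $1$.

Since $|\Aut G|=\prod_Pk_P!\,|\Aut P|^{k_P}$, the limit equals $\prod_{q,P}(k_P(G_q)!)^{-1/2}$ times the number of pairings of isomorphic primes in which no pair lies inside one factor. By Wick's formula for Hermite polynomials, this is $\E\prod_q\prod_Ph_{k_P(G_q)}(g_P)$.

By the method of moments, the variables $nT_P(i,j)$ therefore converge jointly to $(g_P)$. The second moment of $nT_G(i,j)-\prod_Ph_{k_P}(nT_P(i,j))$ is a combination of the joint moments just computed, so it tends to its Gaussian counterpart, which is zero. This proves (iii).

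\paragraph{Proof of (i).}
Two injections contribute to $\E\langle T_G,T_{G'}\rangle$ only if they have the same roots and the same labelled edges. So the mean is zero for $G\ne G'$. For $G=G'$ with $v$ vertices, it is $n(n-1)\cdots(n-v+1)/n^v\to1$.

The variance is a sum of covariances over two pairs of injections, normalized by $n^{-|V(G)|-|V(G')|}$. The injections within each pair share their roots. In a nonzero term, every edge and every index is used at least twice. Suppose that every index is used exactly twice. Following edges from the roots shows that each index is shared within one pair only. The two pairs are then disjoint, and the covariance vanishes. Nonzero terms thus have at most $|V(G)|+|V(G')|-1$ indices, and the variance is $O(1/n)$.

\paragraph{Proof of (ii).}
Expand $(AT_G)(i,j)=\sum_kA_{ik}T_G(k,j)$. The injections that avoid $i$ contribute exactly $T_{\sfl G}(i,j)$. In the other terms, $i=\phi(v)$ for a vertex $v\ne o$, which becomes the left root. The pair $\{v,o\}$ then carries $\xi^a$, $\xi^a\xi^z$ or $(\xi^a)^2$. Split the last of these as $1+((\xi^a)^2-1)$, where the constant $1$ deletes the edge.

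Each resulting term without an isolated non-root vertex has at most $n^r$ nonzero entries, each a bounded multiple of $n^{-(r+1)/2}\Sigma_H$. Its $L^2$ norm is $O(n^{-1/2})$. An isolated non-root vertex appears only when $o\ne o'$ and the deleted edge was the only edge at $o$, that is, when $G=\sfl G'$ for some $G'$. Summing over the free index then gives $(1+O(1/n))T_{G'}$. Hence $\nn{AT_G-T_{(\sfl+\sfl^*)G}}\to0$. Right multiplication is symmetric, which proves the first limit.

Right multiplication by $U$ is an orthogonal projection, and $\nn{T_GU}^2=\frac1n\sum_i\E(\sum_jT_G(i,j))^2$. If $o'$ is isolated and distinct from $o$, the index $j$ is free, and the count in (i) shows that this tends to $1$. Then $\nn{T_G-T_GU}\to0$. Otherwise, $\sum_jT_G(i,j)$ is a bounded multiple of $n^{-1/2}\Sigma_H$, where $H$ is $G$ rooted at $o$ alone, so $\nn{T_GU}\to0$. Left multiplication by $U$ is symmetric.\qed

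\end{document}
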